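\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathrm{I}}
\def\d{\,\mathrm{d}}
\def\M{\mathcal{M}_0}
\def\G{\mathbb{G}}
\def\var{\operatorname{var}}
\def\supp{\operatorname{supp}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\conD{\stackrel{\mathcal D}{\to}}
\def\tilde{\widetilde}

\begin{document}

\title{\bf Exact conditions and limit theorems for the rank-based family of Chatterjee's correlation coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao and Li (2024) attach a Chatterjee-type correlation coefficient to a continuous bivariate function $h$. When the response is transformed by a fixed c.d.f., they determine exactly when the limit is normalized, characterizes perfect dependence, and characterizes independence. For the rank-based coefficient they prove that a characteristic kernel condition is sufficient, and ask whether it is necessary. We show that it is not, and we find the necessary and sufficient condition: the energy of $h$ must be positive on an explicit class of signed measures. If $h$ depends only on $|u-v|$, this class reduces to the bounded densities. We also prove central limit theorems for the family under every joint distribution, with an explicit variance that vanishes only under perfect dependence. They cover $|u-v|^\gamma$ for all $\gamma>0$. When $h$ is a concave nondecreasing function of $|u-v|$, the rank-based coefficient is asymptotically normal under every distribution if and only if that function is differentiable.
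\end{abstract}

\section{Introduction}

How strongly is a random scalar $Y$ determined by a random scalar $X$? Since Dette et al.\ (2013) and Chatterjee (2021), a measure $\xi$ that answers this question is expected to have three properties, for every joint distribution with non-constant $X$ and $Y$.
\begin{enumerate}[label=(P\arabic*)]
\item (Normalization). $0\le\xi\le1$.
\item (Perfect dependence). $\xi=1$ exactly when $Y$ is a.s.\ a measurable function of $X$.
\item (D-consistency). $\xi=0$ exactly when $X$ and $Y$ are independent.
\end{enumerate}
Chatterjee's coefficient estimates such a measure from the absolute differences of consecutive ranks. This paper studies which functions can take the place of the absolute difference.

\subsection{The family of Gao and Li}

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ copies of $(X,Y)$. Sort them by $X$, breaking ties uniformly at random, and write $(X_{(i)},Y_{[i]})$ for the sorted pairs. Let $R_i=\sum_j\I(Y_j\le Y_i)$, and let $R_{[i]}$ be the rank of $Y_{[i]}$. The rank-based coefficient of Gao and Li (2024) is $\tilde\xi_n^{(h)}=1-\tilde\zeta_n/\tilde\chi_n$, where
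\begin{equation}\label{eq:def}
\tilde\zeta_n=\frac1n\sum_{i=1}^{n-1}h\Big(\frac{R_{[i]}}n,\frac{R_{[i+1]}}n\Big),\qquad
\tilde\chi_n=\frac1{n^2}\sum_{i,j=1}^nh\Big(\frac{R_i}n,\frac{R_j}n\Big).
\end{equation}
It is set to $1$ if $\tilde\chi_n=0$. Replacing each $R_i/n$ by $F(Y_i)$, for a fixed c.d.f.\ $F$, gives their coefficient $\xi_n^{(h,F)}$. We keep their labels for the following conditions.
\begin{enumerate}
\item[(C1)] $h:[0,1]^2\to[0,\infty)$ is continuous and symmetric, and $h(u,v)=0$ exactly when $u=v$.
\item[(C2)] $F$ is continuous and strictly increasing on $\mathbb R$.
\item[(C5)] $h(u,v)=\{\varphi(u,u)+\varphi(v,v)\}/2-\varphi(u,v)$ for a continuous positive-definite $\varphi$ such that $\mu\mapsto\int\varphi(\cdot,v)\d\mu(v)$ is injective on the probability measures carried by $(0,1)$.
\item[(C5)$'$] The same holds with $(0,1]$ in place of $(0,1)$.
\item[(C6)] $h$ is Lipschitz continuous.
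\end{enumerate}
Put $U=F_Y(Y)$ in the rank-based case and $U=F(Y)$ in the fixed-$F$ case. Let $\lambda$ be the law of $U$, and $\rho_x$ its conditional law given $X=x$. Let $U'$ be a conditionally independent copy of $U$ given $X$, and let $\Pi$ be the law of $(U,U')$. The correlation measure is
\[
\xi=1-\zeta/\chi,\qquad \zeta=\int h\d\Pi,\qquad \chi=\int h\d(\lambda\otimes\lambda).
\]
It is denoted by $\tilde\xi^{(h)}$ and $\xi^{(h,F)}$ in the two cases. In both, $Y$ is a.s.\ a nondecreasing function of $U$, so $\chi>0$.

\subsection{Motivation}

Under (C1) and (C2), Theorem 4 of Gao and Li (2024) states that $\xi^{(h,F)}$ has properties (P1)--(P3) if and only if (C5) holds. The rank-based measure is the one that contains Chatterjee's. For it, their Theorem 7 gives only the sufficiency of (C5)$'$, and necessity is posed as an open question.

The sampling theory has a similar gap. Their central limit theorems assume independence, and their limit theorems for ranks assume (C6). They list the central limit theorem under dependence as a problem for future work.

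\subsection{Our contributions}

\begin{enumerate}
\item We give the necessary and sufficient condition for $\tilde\xi^{(h)}$ to satisfy (P1)--(P3), with ties allowed. Property (P3) alone already implies the other two (Theorem \ref{thm:exact}).
\item The open question has a negative answer. There are real-analytic counterexamples, and closed-form ones of the type $|u-v|^\gamma-c(u-v)^2$ (Propositions \ref{prop:null} and \ref{prop:closed}).
\item If $h$ depends only on $|u-v|$, then (P3) for continuous $Y$ implies (P1)--(P3) for all $Y$ (Theorem \ref{thm:dist}). For general $h$ this is false.
\item Both coefficients are asymptotically normal under every joint distribution. The fixed-$F$ coefficient needs no further condition, and the rank-based one needs a differentiability condition off the diagonal. Almost sure convergence and the null limit hold without (C6) (Theorem \ref{thm:clt}).
\item Under dependence, (C6) does not guarantee normality, since one kink can produce a non-normal limit. For concave nondecreasing functions of $|u-v|$, differentiability is necessary and sufficient (Theorem \ref{thm:kink} and Corollary \ref{cor:concave}).
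\end{enumerate}

\paragraph*{Outline of the paper.} Section \ref{sec:exact} treats the correlation measure. Section \ref{sec:clt} treats the limit distributions and reviews related work. Section \ref{sec:disc} lists what remains open. The proofs are in Appendices \ref{app:A} and \ref{app:B}.

\paragraph*{Notations.} We write $F_Y$ for the c.d.f.\ of $Y$, $\mu_X$ for the law of $X$, and $\delta_t$ for a point mass. Let $\M$ be the space of finite signed Borel measures on $[0,1]$ with total mass zero. The variation of $\nu$ is $|\nu|$, and $\|\nu\|=|\nu|([0,1])$. An integrable function is identified with the measure having that density. For a symmetric continuous $k$ and probability measures $\rho,\rho'$, put $k_\rho(u)=\int k(u,v)\d\rho(v)$ and $k(\rho,\rho')=\int k_\rho\d\rho'$. Partial derivatives are written $\partial_1,\partial_2$. We assume throughout that $X$ and $Y$ are not constant.

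\section{The exact condition for properties (P1)--(P3)}\label{sec:exact}

Define the energy form of $h$ on $\M$ by
\[
Q_h(\nu,\nu')=-\iint h(u,v)\d\nu(u)\d\nu'(v),\qquad Q_h(\nu)=Q_h(\nu,\nu).
\]
We call $\nu$ a \emph{null measure} if $Q_h(\nu)=0$. Expanding the form gives an identity also used by Gao and Li (2024):
\begin{equation}\label{eq:id}
\chi-\zeta=\int Q_h(\rho_x-\lambda)\d\mu_X(x).
\end{equation}

In this language, (C5) says that $Q_h\ge0$ and that no nonzero null measure is carried by $(0,1)$. Condition (C5)$'$ says the same for $(0,1]$. Indeed, $Q_h(\nu)=\iint\varphi\d\nu\d\nu$, and for positive-definite $\varphi$ this vanishes exactly when $\int\varphi(\cdot,v)\d\nu(v)\equiv0$. Conversely, if $Q_h\ge0$, one can take $\varphi(u,v)=h(u,0)+h(v,0)-h(u,v)$.

The law of $F_Y(Y)$ cannot be arbitrary, so ranks test $Q_h$ on fewer measures. The next definition identifies them.

\begin{definition}[Admissible measure]
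For $\nu\in\M$, let $K_\nu=\{0\}\cup\supp|\nu|$. We call $\nu$ admissible if $\nu(\{0\})=0$ and, for some $C<\infty$,
\[
|\nu|\big((s,t]\big)\le C(t-s)\qquad\text{for all } s<t \text{ in } K_\nu.
\]
\end{definition}

Bounded densities in $\M$ are admissible, and so are finitely supported elements of $\M$ without mass at $0$. A measure with an unbounded density or a singular continuous part is not admissible; see Lemma \ref{lem:rank}.

\begin{enumerate}
\item[(C7)] (Exact condition on $h$ for ranks). $Q_h(\nu)>0$ for every nonzero admissible $\nu$.
\end{enumerate}

\begin{theorem}[Necessary and sufficient condition for the rank-based measure]\label{thm:exact}
Assume (C1). The following statements are equivalent.
\begin{enumerate}[label=\rm(\roman*)]
\item $\tilde\xi^{(h)}$ satisfies (P1), (P2) and (P3).
\item $\tilde\xi^{(h)}\ne0$ whenever $X$ takes two values and is not independent of $Y$.
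\item $h$ satisfies (C7).
\end{enumerate}
\end{theorem}

\begin{remark}
The measures $\rho_x-\lambda$ in \eqref{eq:id} need not be admissible. For example, $\rho_x$ may be singular while $\lambda$ is uniform. Their averages over sets of values of $x$ are admissible, however, and these averages determine whether $X$ and $Y$ are independent.
\end{remark}

\begin{remark}
For the fixed-$F$ measure too, (P3) alone implies (C5). Given a nonzero $\nu\in\M$ carried by $(0,1)$, let $X$ be a fair sign and let $F(Y)$ have conditional law $(|\nu|+X\nu)/\|\nu\|$. Then (P3) and \eqref{eq:id} give $Q_h(\nu)\ne0$, and Lemma \ref{lem:sign} gives $Q_h\ge0$.
\end{remark}

\subsection{A characteristic kernel is not necessary}

\begin{proposition}[Prescribing the null measures]\label{prop:null}
Let $\nu_0\in\M$ have more than two points in its support. There is a real-analytic $h$ satisfying (C1) such that $Q_h\ge0$ and the null measures are exactly the multiples of $\nu_0$.
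\end{proposition}

Take $\nu_0$ to be the Cantor distribution minus the uniform distribution. It is carried by $(0,1)$ and is not admissible. Hence $\tilde\xi^{(h)}$ satisfies (P1)--(P3), while (C5) and (C5)$'$ both fail. This answers the question of Gao and Li.

\begin{remark}\label{rem:mixed}
Proposition \ref{prop:null} also shows that (C7) is not redundant: apart from the two-point measures, which (C1) handles, no line of admissible measures can be omitted from it.

An instructive choice is the admissible measure $\nu_0=\delta_1-2\,\I_{[0,1/2]}$. Then (C5) holds but (C7) fails, so neither condition implies the other. Moreover, the proof of Theorem \ref{thm:exact} shows that (P3) can fail for this $h$ only if $\lambda$ dominates a nonzero multiple of $|\nu_0|$. Thus (P3) holds for every continuous $Y$ and every discrete $Y$, and fails for some $Y$ of mixed type.
\end{remark}

\subsection{Functions of the distance}

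Most examples in use have the form $h(u,v)=\psi(|u-v|)$. For these, the phenomenon in Remark \ref{rem:mixed} cannot occur.

\begin{theorem}[Exact condition for functions of the distance]\label{thm:dist}
Let $h(u,v)=\psi(|u-v|)$ satisfy (C1). The following statements are equivalent.
\begin{enumerate}[label=\rm(\roman*)]
\item $\tilde\xi^{(h)}$ satisfies (P1), (P2) and (P3).
\item $\tilde\xi^{(h)}$ satisfies (P3) whenever $Y$ has a continuous c.d.f.
\item $Q_h(f)>0$ for every bounded $f$ with $\int_0^1f=0$ that is not a.e.\ zero.
\end{enumerate}
When they hold, the null measures form a space of dimension at most one.
\end{theorem}

\begin{remark}
Suppose $\psi(r)=\int(1-\cos sr)\d\Lambda(s)$ for a symmetric measure $\Lambda$. Then $Q_h(\nu)=\int|\hat\nu|^2\d\Lambda$, where $\hat\nu$ is the Fourier transform. By the Hahn--Banach theorem, (P1)--(P3) hold exactly when the functions $t\mapsto e^{ist}$, $s\in\{0\}\cup\supp\Lambda$, span a dense subspace of $L^1[0,1]$.
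\end{remark}

Dimension one does occur, so (C5)$'$ is not necessary even in this class. Below, $\mathrm B$ is the beta function.

\begin{proposition}[A closed-form counterexample]\label{prop:closed}
For $0<\gamma<1$, let
\[
h(u,v)=|u-v|^\gamma-c_\gamma(u-v)^2,\qquad
c_\gamma=\frac{2^{1-\gamma}\pi\gamma}{\cos(\pi\gamma/2)\,\mathrm B\big(\frac32,\frac{1-\gamma}2\big)}.
\]
Then $h$ satisfies (C1), $Q_h\ge0$, and the null measures are the multiples of the density $(2t-1)\{t(1-t)\}^{-(1+\gamma)/2}$. Consequently $\tilde\xi^{(h)}$ satisfies (P1)--(P3), while (C5) and (C5)$'$ fail.
\end{proposition}

For instance, $c_{1/2}=\pi/\mathrm B(3/2,1/4)\approx0.899$.

\section{Limit theorems under arbitrary dependence}\label{sec:clt}

Ranks perturb the arguments of $h$ by amounts of order $n^{-1/2}$. We control the effect with a condition that lets the derivative blow up at the diagonal.

\begin{enumerate}
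\item[(C8)] (Differentiability condition on $h$). $h$ is continuously differentiable on $\{(u,v)\in[0,1]^2:u\ne v\}$. The function $\omega_h(r)=\sup_{v-u\ge r}|\partial_2h(u,v)|$ is integrable on $(0,1)$, and
\[
\eta(\delta):=\sup_{0<v-u\le\delta}|(\partial_1+\partial_2)h(u,v)|\to0\qquad\text{as }\delta\to0.
\]
\end{enumerate}
This holds for every $h\in C^1([0,1]^2)$ satisfying (C1). It also holds for $|u-v|^\gamma$ with any $\gamma>0$, for $1-e^{-\beta|u-v|}$, and for the functions in Proposition \ref{prop:closed}.

For $M=\Pi$ or $M=\lambda\otimes\lambda$, define in the rank-based case
\begin{equation}\label{eq:a}
a^h_M(t)=2\int_{\{u<v\}}\big\{\partial_1h(u,v)\I(t\le u)+\partial_2h(u,v)\I(t\le v)\big\}\d M(u,v).
\end{equation}
This function is bounded under (C8), by Lemma \ref{lem:bd}. In the fixed-$F$ case put $a^h_M=0$. With $\theta=\zeta/\chi$, let
\[
b^h=a^h_\Pi-\theta\,(2h_\lambda+a^h_{\lambda\otimes\lambda}).
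\]
Finally, for a symmetric continuous $k$ and a bounded Borel $b$, let
\begin{equation}\label{eq:tau}
\begin{split}
\tau^2(k,b)={}&\E\big\{k(U,U')-k_{\rho_X}(U)-k_{\rho_X}(U')+k(\rho_X,\rho_X)\big\}^2\\
&+\var\big\{2k_{\rho_X}(U)-k(\rho_X,\rho_X)+b(U)\big\}.
\end{split}
\end{equation}

\begin{theorem}[Convergence and CLT for every distribution]\label{thm:clt}
Assume (C1), and let $(X,Y)$ have any distribution. Put $\sigma^2=\tau^2(h,b^h)/\chi^2$.
\begin{enumerate}[label=\rm(\roman*)]
\item $\tilde\xi_n^{(h)}\to\tilde\xi^{(h)}$ a.s.
\item Under (C2), $\sqrt n\,(\xi_n^{(h,F)}-\E\xi_n^{(h,F)})\conD N(0,\sigma^2)$.
\item Under (C8), $\sqrt n\,(\tilde\xi_n^{(h)}-\E\tilde\xi_n^{(h)})\conD N(0,\sigma^2)$.
\item If $X$ and $Y$ are independent, then $\sqrt n\,\tilde\xi_n^{(h)}\conD N(0,\sigma^2)$ without (C8), where $b^h$ is read as $-2h_\lambda$.
\end{enumerate}
Moreover, $\sigma^2>0$ if and only if $Y$ is not a.s.\ a measurable function of $X$.
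\end{theorem}

\begin{remark}
Parts (i) and (iv) remove (C6) from the limit theorems for $\tilde\xi_n^{(h)}$ in Gao and Li (2024, Theorems 5 and 6). Under independence the second term of \eqref{eq:tau} vanishes, and $\sigma^2$ reduces to their variance.
\end{remark}

\subsection{Centering at the correlation measure}

\begin{proposition}[Bias]\label{prop:bias}
Let $\xi_n$ be the coefficient in Theorem \ref{thm:clt}(ii), or the one in Theorem \ref{thm:clt}(iii) with (C6) also assumed. Then
\[
\E\xi_n=\xi-\frac{\beta_n}{2n\chi}+o(n^{-1/2}),\qquad
\beta_n=\E\sum_{i=1}^{n-1}Q_h(\rho_{X_{(i+1)}}-\rho_{X_{(i)}}).
\]
Hence $\sqrt n(\xi_n-\xi)\conD N(0,\sigma^2)$ if and only if $\beta_n=o(\sqrt n)$. Under (C6), $\beta_n=O(1)$ whenever $\mathbb R$ splits into finitely many intervals on each of which $x\mapsto\rho_x$ is stochastically monotone.
\end{proposition}

The last case includes every model $Y=f(X)+\varepsilon$ with independent noise and piecewise monotone $f$.

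\subsection{The role of differentiability}

\begin{theorem}[Non-normal limits]\label{thm:kink}
Let $h(u,v)=\psi(|u-v|)$ satisfy (C1). Suppose that $\psi$ is differentiable a.e.\ and has finite, unequal one-sided derivatives at some $r\in(0,1)$. Then there is a distribution, with two-valued $X$ and three-valued $Y$, under which $\sqrt n(\tilde\xi_n^{(h)}-\tilde\xi^{(h)})$ converges to a law that is neither normal nor degenerate.
\end{theorem}

No other centering can restore normality, since it would only shift the limit. An example is $\psi(r)=r+\min(r,1/2)$, which satisfies both (C5)$'$ and (C6).

\begin{corollary}[Exact condition for concave functions]\label{cor:concave}
Let $h(u,v)=\psi(|u-v|)$ satisfy (C1), with $\psi$ concave and nondecreasing. Then $\sqrt n(\tilde\xi_n^{(h)}-\E\tilde\xi_n^{(h)})$ has a normal (possibly degenerate) limit under every distribution if and only if $\psi$ is differentiable on $(0,1)$.
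\end{corollary}

\subsection{Other related works}

Deb et al.\ (2020, 2024) study kernel measures of association, including versions based on optimal transport ranks of absolutely continuous data. They obtain (P1)--(P3) for characteristic kernels, and central limit theorems under independence. Theorem \ref{thm:clt}(iv) is close to these results and to the combinatorial limit theorem for oscillation sums (Han, 2024, Section 3.4). The passage between $h$ and $\varphi$ is the standard correspondence between negative type and positive definiteness; see Sejdinovic et al.\ (2013).

For Chatterjee's choice $h=|u-v|$, normality under dependence is due to Lin and Han (2022) for continuous distributions and to Kroll (2024) in general. Chhaibi et al.\ (2026) obtain explicit variances by martingale methods; see also Dette and Han (2026). Gamboa et al.\ (2022) treat the rank estimator of the Sobol' index, which corresponds to a squared difference. Kroll's process-level results extend to kernels of bounded Hardy--Krause variation, so they overlap with Theorem \ref{thm:clt} for sufficiently smooth $h$. For $\gamma<1$, the function $|u-v|^\gamma$ has infinite Hardy--Krause variation. Replacing ranks by a linear term, as we do for smooth $h$, follows the H\'ajek representations of Deb et al.\ (2020) and Lin and Han (2022). Our additional step is a variance bound that survives a singular derivative at the diagonal (Lemma \ref{lem:bd}).

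The proof of Theorem \ref{thm:dist} adapts two classical ideas. The first is dividing a transform by one of its zeros, from the theory of complete exponential systems (Levinson, 1940). The second is that restrictions on the zeros of an almost periodic function force an endpoint into its spectrum (Levin, 1964). The integral \eqref{eq:PS} is a case of a formula of P\'olya and Szeg\H{o} (1931). We prove the versions that we need.

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:exact} completes the characterization of (P1)--(P3) for the family, and Theorem \ref{thm:clt} supplies its distribution theory under dependence. Three issues remain. First, we have shown that (C8) is exact only within the concave class of Corollary \ref{cor:concave}. Second, our bias expansion for ranks assumes (C6). Third, confidence intervals require an estimator of $\sigma^2$, which we have not studied.

\appendix
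\section{Proofs for Section \ref{sec:exact}}\label{app:A}

\begin{lemma}[Laws of $F_Y(Y)$]\label{lem:rank}
Let $\lambda$ be the law of $F_Y(Y)$.
\begin{enumerate}[label=\rm(\alph*)]
\item $\lambda([0,t])\le t$ for all $t\ge0$, with equality on $\{0\}\cup\supp\lambda$.
\item If $\nu\in\M$ and $|\nu|\le C\lambda$, then $\nu$ is admissible.
\item For every admissible $\nu$, one can choose $Y$ so that $F_Y(Y)=Y$ a.s., $|\nu|\le C\lambda$ for some $C$, and $\lambda$ is the sum of a discrete measure and a bounded density.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\{y:F_Y(y)\le t\}$ is empty or an increasing union of half-lines, each of probability at most $t$. This gives the inequality, with equality if $t$ is in the range of $F_Y$. By monotonicity and right continuity, equality extends to the closure of the range, which contains $\{0\}\cup\supp\lambda$.

(b) We have $\lambda(\{0\})=0$ and $K_\nu\subset\{0\}\cup\supp\lambda$. By (a), $\lambda((s,t])=t-s$ for $s<t$ in $K_\nu$.

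(c) Let $K=K_\nu\cup\{1\}$ and $Y=\min(K\cap[W,1])$, with $W$ uniform on $[0,1]$. For $t\in K$, the events $\{Y\le t\}$ and $\{W\le t\}$ agree, so $F_Y(Y)=Y$. Either $Y=W$, or $Y$ is one of the countably many right endpoints of the gaps of $K$. Hence $\lambda$ has the stated form.

Given $0\le s<t\le1$, let $s',t'$ be the largest points of $K_\nu$ not exceeding $s,t$. The interval $(s',s]$ does not meet $K$, so
\[
|\nu|((s,t])=|\nu|((s',t'])\le C(t'-s')=C\lambda((s',t'])\le C\lambda((s,t]).
\]
Together with $\nu(\{0\})=0$, this gives $|\nu|\le C\lambda$.
\end{proof}

\begin{lemma}[Sign of the energy]\label{lem:sign}
Assume (C1). If no nonzero bounded density in $\M$ is null, then $Q_h\ge0$ on $\M$.
\end{lemma}

\begin{proof}
Suppose $Q_h(f)>0>Q_h(g)$ for bounded densities $f,g\in\M$. Then $f$ and $g$ are linearly independent, and the segment joining them contains a nonzero null measure. So $Q_h$ has a constant sign on the bounded densities.

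Given $\nu\in\M$, split $[0,1]$ into $m$ equal intervals and spread the mass of each uniformly over it. The energies of these densities converge to $Q_h(\nu)$, because $h$ is uniformly continuous. Thus $Q_h$ is semidefinite on $\M$. Its sign is fixed by $Q_h(\delta_0-\delta_1)=2h(0,1)>0$.
\end{proof}

When $Q_h\ge0$, the Cauchy--Schwarz inequality shows that $Q_h(\nu,\cdot)\equiv0$ for every null $\nu$. In particular, the null measures form a vector space.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Clearly (i) implies (ii).

Assume (ii). Let $\nu\ne0$ be admissible, and take $\lambda$ and $C$ from Lemma \ref{lem:rank}(c). Let $X$ be a fair sign, and let $Y$ have conditional law $\lambda+X\nu/C$. Then $Y\sim\lambda$, $U=Y$, and $X,Y$ are dependent. By \eqref{eq:id},
\begin{equation}\label{eq:twopoint}
\chi\,\tilde\xi^{(h)}=Q_h(\nu)/C^2,
\end{equation}
so $Q_h(\nu)\ne0$. This applies to all nonzero bounded densities in $\M$. Lemma \ref{lem:sign} gives $Q_h\ge0$, and (iii) follows.

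Assume (iii). Lemma \ref{lem:sign} gives $Q_h\ge0$, so (P1) follows from \eqref{eq:id} and $\zeta\ge0$. By (C1), $\zeta=0$ exactly when $U=U'$ a.s., that is, when $\rho_X$ is a.s.\ a point mass. This is (P2).

Independence gives $\tilde\xi^{(h)}=0$ by \eqref{eq:id}. Conversely, suppose $\tilde\xi^{(h)}=0$. Then $\rho_x-\lambda$ is null for $\mu_X$-a.e.\ $x$. For a Borel set $A$, define
\[
\nu_A=\int_A(\rho_x-\lambda)\d\mu_X(x)=\P(X\in A,\,U\in\cdot)-\P(X\in A)\lambda.
\]
Since $|\nu_A|\le\lambda$, this measure is admissible. Also,
\[
Q_h(\nu_A)=\int_AQ_h(\rho_x-\lambda,\nu_A)\d\mu_X(x)=0.
\]
Hence $\nu_A=0$ for every $A$. So $X$ is independent of $U$, and therefore of $Y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:null}]
Let $m_k=\int t^k\d\nu_0$. A finite signed measure on $[0,1]$ is determined by its moments, so $m_j\ne0$ for some $j\ge1$. Put
\[
f_k(t)=t^k-\frac{m_k}{m_j}t^j,\qquad h(u,v)=\sum_{k\ge1}\frac{\{f_k(u)-f_k(v)\}^2}{k!}.
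\]
The $m_k$ are bounded, so the series converges locally uniformly on $\mathbb C^2$ and $h$ is real-analytic. For $\nu\in\M$, we have $Q_h(\nu)=2\sum_k(\int f_k\d\nu)^2/k!$. This vanishes exactly when the moments of $\nu$ are proportional to those of $\nu_0$. For $u\ne v$, the measure $\delta_u-\delta_v$ is not a multiple of $\nu_0$, so $2h(u,v)=Q_h(\delta_u-\delta_v)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
Clearly (i) implies (ii). To see that (ii) implies (iii), use \eqref{eq:twopoint} with uniform $\lambda$, and then Lemma \ref{lem:sign}.

Assume (iii), so that $Q_h\ge0$. Let $\nu\ne0$ be a null measure, and put $L(z)=\int e^{-zt}\d\nu(t)$.

\emph{Step 1: $L$ has no zero in $\Re z>0$.} Suppose $L(w)=0$ with $\Re w>0$. Define $f(t)=\int_{[0,t]}e^{w(t-s)}\d\nu(s)$ for $t\ge0$, and $f(t)=0$ for $t<0$. Then $f$ is bounded and vanishes for $t\ge1$. Its distributional derivative is the measure $f'=wf+\nu$. Both $f'$ and $\nu$ have total mass zero, so $\int f=0$.

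Extend $Q_h$ to complex measures as a Hermitian form, linear in the first argument. For an even real polynomial $\Psi$, integration by parts gives
\[
-\iint\Psi(s-t)\,f'(\mathrm ds)\,\overline{f(t)}\d t=\iint\Psi'(s-t)f(s)\overline{f(t)}\d s\d t.
\]
This is purely imaginary, since $\Psi'$ is odd. Approximating $\psi(|\cdot|)$ uniformly on $[-1,1]$ by such polynomials gives $\Re Q_h(f',f)=0$. As $\nu$ is null,
\[
0=\Re Q_h(\nu,f)=-(\Re w)\{Q_h(\Re f)+Q_h(\Im f)\}.
\]
By (iii), $f=0$ a.e. Then $\nu=0$, a contradiction.

In particular, the linear map $\nu\mapsto L(1)$ is injective on the null measures, which proves the claim about dimension. By Theorem \ref{thm:exact}, it remains to show that $\nu$ is not admissible. Suppose that it is. By Lemma \ref{lem:rank}(c),
\[
\nu=f_0+\sum_j\alpha_j\delta_{t_j},
\]
with $f_0$ a bounded density, distinct $t_j$, and $\sum_j|\alpha_j|<\infty$. By (iii), some $\alpha_j$ is nonzero. By Step 1, $g=\log(2\|\nu\|/|L|)$ is positive and harmonic in $\Re z>0$.

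\emph{Step 2: $g$ is bounded on the line $\Re z=1$.} Otherwise $g(1+iy_m)\to\infty$ along a sequence with $|y_m|\to\infty$. Harnack's inequality then gives $L(x+iy_m)\to0$ for every $x>0$. Pass to a subsequence on which $e^{-iy_mt_j}\to\epsilon_j$ for every $j$, where $|\epsilon_j|=1$. The Riemann--Lebesgue lemma and dominated convergence give
\[
\sum_j\alpha_j\epsilon_je^{-xt_j}=0\qquad\text{for all }x>0.
\]
Uniqueness of the Laplace transform forces every $\alpha_j$ to vanish, a contradiction.

\emph{Step 3: $\nu$ is carried by $[c,1]$ for some $c>0$.} We use the Herglotz representation (Axler et al., 2001, Chapter 7). A positive harmonic function on $\Re z>1$ that is continuous up to the boundary equals $c(\Re z-1)$ plus the Poisson integral of its boundary values, for some $c\ge0$. By Step 2, $|e^{cz}L(z)|$ is therefore bounded above and away from zero on $\Re z\ge1$. Since $L(x)\to\nu(\{0\})=0$ as $x\to+\infty$, we must have $c>0$.

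The entire function $J(z)=\int_{[0,c)}e^{z(c-t)}\d\nu(t)$ is bounded on $\Re z\le1$. It is also bounded on $\Re z\ge1$, because
\[
J(z)=e^{cz}L(z)-\int_{[c,\infty)}e^{-z(t-c)}\d\nu(t).
\]
By Liouville's theorem $J$ is constant, and $J(x)\to0$ as $x\to-\infty$. Thus $J=0$, and $\nu$ vanishes on $[0,c)$.

\emph{Step 4: conclusion.} For $0\le s\le c$, the translate of $\nu$ to the left by $s$ belongs to $\M$. It is null, since $h$ is translation invariant. The average of these translates is also null. It has the bounded density $t\mapsto\nu([t,t+c])/c$, and it is nonzero because its Laplace transform is $L(z)(e^{cz}-1)/(cz)$. This contradicts (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
We first show that, for $|x|\le1$,
\begin{equation}\label{eq:PS}
\int_{-1}^1|x-y|^\gamma\,y\,(1-y^2)^{-(1+\gamma)/2}\d y=-\frac{\pi\gamma x}{\cos(\pi\gamma/2)}.
\end{equation}
By continuity we may take $|x|<1$. With principal branches, the function
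\[
G(z)=z(z-x)^\gamma(z-1)^{-(1+\gamma)/2}(z+1)^{-(1+\gamma)/2}
\]
extends analytically to $\mathbb C\setminus[-1,1]$. At infinity it equals $1-\gamma x/z+O(z^{-2})$, so its integral counterclockwise around the cut is $-2\pi i\gamma x$.

On the upper side of the cut, $G$ equals the integrand in \eqref{eq:PS} times $e^{-i\pi(1+\gamma)/2}$ for $y>x$, and times $e^{-i\pi(1-\gamma)/2}$ for $y<x$. Both factors have imaginary part $-\cos(\pi\gamma/2)$. The values on the lower side are the conjugates, and the singularities at $\pm1$ have order less than one. Shrinking the contour to the cut gives $2i\cos(\pi\gamma/2)$ times the left side of \eqref{eq:PS}. This proves the identity.

Let $Q$ be the energy form of $|u-v|^\gamma$. It is an inner product on $\M$, since $Q(\nu)$ is a positive multiple of $\int|\hat\nu(s)|^2|s|^{-1-\gamma}\d s$. Write $m(\nu)=\int t\d\nu$, so that
\[
Q_h(\nu)=Q(\nu)-2c_\gamma m(\nu)^2.
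\]
Let $\nu_\gamma\in\M$ have density $(2t-1)\{4t(1-t)\}^{-(1+\gamma)/2}$. Changing variables in \eqref{eq:PS} gives $Q(\nu_\gamma,\nu)=\kappa\,m(\nu)$, where $\kappa=2^{-\gamma}\pi\gamma/\cos(\pi\gamma/2)$. Also,
\[
m(\nu_\gamma)=\tfrac14\mathrm B\big(\tfrac32,\tfrac{1-\gamma}2\big)=\frac{\kappa}{2c_\gamma}.
\]
The Cauchy--Schwarz inequality now yields $\kappa^2m(\nu)^2\le Q(\nu)\,\kappa^2/(2c_\gamma)$. That is, $Q_h(\nu)\ge0$, with equality exactly for the multiples of $\nu_\gamma$. Taking $\nu=\delta_u-\delta_v$ gives (C1). Finally, $\nu_\gamma$ is carried by $(0,1)$ and is not admissible, so Theorem \ref{thm:exact} applies.
\end{proof}

\section{Proofs for Section \ref{sec:clt}}\label{app:B}

Given the data, draw $V_i$ uniformly from $[F_X(X_i-),F_X(X_i)]$, independently over $i$. The $V_i$ are i.i.d.\ uniform, and $X_i$ is a.s.\ a function of $V_i$. Sorting by $V_i$ implements the random tie-breaking. Our statistics are thus functions of the i.i.d.\ pairs $Z_i=(V_i,U_i)$. Given $\mathcal V=\sigma(V_1,\dots,V_n)$, the $U_{[i]}$ are independent with laws $\rho_{[i]}:=\rho_{X_{(i)}}$. Put
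\[
\Pi_n=\frac1n\sum_{i<n}\delta_{(U_{[i]},U_{[i+1]})},\qquad \lambda_n=\frac1n\sum_{i\le n}\delta_{U_i}.
\]

We use the Efron--Stein and bounded differences inequalities (Boucheron et al., 2013) in the following form. If $T^{(j)}$ does not depend on $Z_j$, then
\[
\var T\le\sum_j\E(T-T^{(j)})^2.
\]
If also $|T-T^{(j)}|\le c$ for all $j$, we say that $T$ is \emph{$c$-stable}. In that case $\P(|T-\E T|\ge nt)\le2e^{-nt^2/(2c^2)}$.

We view an ordering of the observations as a path. Deleting one observation removes at most two edges and creates at most one. Hence $n\int k\d\Pi_n$ is $3\|k\|_\infty$-stable.

\begin{lemma}[Law of large numbers]\label{lem:lln}
Let $\mathcal P$ be the compact space of probability measures on $[0,1]$, with the weak topology.
\begin{enumerate}[label=\rm(\alph*)]
\item For continuous $\Sigma:\mathcal P^2\to\mathbb R$ and $l\in\{1,2\}$,
\[
\frac1n\sum_{i\le n-l}\Sigma(\rho_{[i]},\rho_{[i+l]})\to\E\,\Sigma(\rho_X,\rho_X)\qquad\text{in }L^1.
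\]
\item $\Pi_n\to\Pi$ weakly, a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Stone--Weierstrass theorem we may take $\Sigma(\rho,\rho')=\Sigma_1(\rho)\Sigma_2(\rho')$. Write $\Sigma_2(\rho_{X_i})=g(V_i)$ with $g$ bounded and Borel. For any Lipschitz $g_0$,
\[
\frac1n\,\E\sum_{i\le n-l}|g(V_{(i+l)})-g(V_{(i)})|\le\frac{l\operatorname{Lip}(g_0)}n+2\int_0^1|g-g_0|.
\]
The left side therefore tends to zero, and the ordinary law of large numbers finishes the proof.

(b) For continuous $k$, part (a) gives $\E\int k\d\Pi_n\to\int k\d\Pi$. Stability and the Borel--Cantelli lemma give a.s.\ convergence. Apply this to a countable dense set of functions $k$.
\end{proof}

\begin{lemma}[CLT for sums along the path]\label{lem:path}
Let $k$ be symmetric and continuous, and let $b$ be bounded and Borel. Put $S_n(k,b)=n\int k\d\Pi_n+n\int b\d\lambda_n$. Then
\[
n^{-1/2}\{S_n(k,b)-\E S_n(k,b)\}\conD N(0,\tau^2(k,b)).
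\]
\end{lemma}

\begin{proof}
Define
\begin{align*}
D_i&=k(U_{[i]},U_{[i+1]})-k_{\rho_{[i+1]}}(U_{[i]})-k_{\rho_{[i]}}(U_{[i+1]})+k(\rho_{[i]},\rho_{[i+1]}),\\
\ell_i&=k_{\rho_{[i]}}(U_{[i]})-\tfrac12k(\rho_{[i]},\rho_{[i]}),
\end{align*}
with $D_n=0$. Then $k(U_{[i]},U_{[i+1]})=D_i+\ell_i+\ell_{i+1}+e_i$, where $e_i$ is a fixed function of $(Z_{[i]},Z_{[i+1]})$ satisfying
\[
|e_i|\le3\,d(\rho_{[i]},\rho_{[i+1]}),\qquad d(\rho,\rho'):=\|k_\rho-k_{\rho'}\|_\infty.
\]
The function $d$ is continuous on $\mathcal P^2$ and vanishes on the diagonal. Apply the Efron--Stein inequality to $\sum e_i$, deleting one observation at a time. By Lemma \ref{lem:lln}(a),
\[
\var\sum_ie_i\le27\,\E\Big\{2\sum_id(\rho_{[i]},\rho_{[i+1]})^2+\sum_id(\rho_{[i]},\rho_{[i+2]})^2\Big\}=o(n).
\]

Let $\phi(Z)=2k_{\rho_X}(U)-k(\rho_X,\rho_X)+b(U)$ and $\bar\phi(V)=\E\{\phi(Z)\mid V\}$. We have shown that
\[
S_n-\E S_n=\sum_iA_i+\sum_i\{\bar\phi(V_i)-\E\phi(Z)\}+o_{\P}(\sqrt n),
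\]
where $A_i=D_i+\phi(Z_{[i]})-\bar\phi(V_{(i)})$.

Given $\mathcal V$, the $A_i$ are centered, uniformly bounded and $1$-dependent. Each $D_i$ has conditional mean zero when either $U_{[i]}$ or $U_{[i+1]}$ is integrated out. So all the variables $D_i$ and $\phi(Z_{[j]})$ are pairwise conditionally uncorrelated. Moreover, $\E(D_i^2\mid\mathcal V)$ is a continuous function of $(\rho_{[i]},\rho_{[i+1]})$. By Lemma \ref{lem:lln}(a),
\[
n^{-1}\var\Big(\sum_iA_i\Bigm|\mathcal V\Big)\to s^2:=\tau_0^2+\E\var\{\phi(Z)\mid V\}
\]
in probability, where $\tau_0^2$ is the first term of \eqref{eq:tau}.

For a centered, uniformly bounded, $1$-dependent triangular array, such convergence of variances implies that the normalized row sums converge to $N(0,s^2)$ (Berk, 1973; the case $s=0$ is immediate). Arguing along a.s.\ convergent subsequences, we get
\[
\E\Big\{\exp\Big(itn^{-1/2}\sum_jA_j\Big)\Bigm|\mathcal V\Big\}\to e^{-t^2s^2/2}\qquad\text{in probability}.
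\]
The remaining sum is $\mathcal V$-measurable and has i.i.d.\ terms. Hence the limit is normal with variance $s^2+\var\bar\phi(V)=\tau^2(k,b)$.
\end{proof}

We turn to ranks. Write $\tilde\zeta_n(k)$ and $\tilde\chi_n(k)$ for \eqref{eq:def} with $k$ in place of $h$. If $k$ is symmetric, continuous, zero on the diagonal and $C^1$ off it, define
\[
\|k\|_*=\sup_{u<v}|(\partial_1+\partial_2)k(u,v)|+\int_0^1\omega_k(r)\d r.
\]
Integrating $\partial_2k$ from the diagonal gives $\|k\|_\infty\le\|k\|_*$. Condition (C8) implies $\|h\|_*<\infty$.

\begin{lemma}[Stability of the rank statistics]\label{lem:bd}
If $\|k\|_*<\infty$, then $n\tilde\zeta_n(k)$ and $n\tilde\chi_n(k)$ are $5\|k\|_*$-stable. Moreover, $\|a^k_M\|_\infty\le2\|k\|_*$ for $M=\Pi$ and $M=\lambda\otimes\lambda$.
\end{lemma}

\begin{proof}
Fix any path through the observations, and let $T$ be the sum of $k(R_i/n,R_{i'}/n)$ over its edges. For $i\ne j$ put $r_i=R_i-\I(Y_j\le Y_i)$, the rank after deleting $j$. Let $T^{(j)}$ be the sum of $k(r_i/n,r_{i'}/n)$ along the path with $j$ deleted.

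The removed and created edges contribute at most $3\|k\|_\infty$ to $|T-T^{(j)}|$. Consider a common edge $\{i,i'\}$ with $Y_i\le Y_{i'}$. There are three cases.
\begin{itemize}
\item If $Y_j>Y_{i'}$, its term does not change.
\item If $Y_j\le Y_i$, both arguments move by $1/n$. Such edges contribute at most $\sup|(\partial_1+\partial_2)k|$ in total.
\item If $Y_i<Y_j\le Y_{i'}$, only the second argument moves. The change is at most $\omega_k(q/n)/n$, where $q=r_{i'}-r_i\ge1$ is the gap of the edge.
\end{itemize}
In the last case $r_i\le m:=\#\{l:Y_l<Y_j\}$. At most $q$ indices $i'\ne j$ satisfy both $Y_{i'}\ge Y_j$ and $r_{i'}\le m+q$, and each lies on at most two edges. So at most $2q$ edges of this type have gap at most $q$. Since $\omega_k$ is nonincreasing, these edges contribute at most
\[
\frac2n\sum_{q=1}^n\omega_k(q/n)\le2\int_0^1\omega_k.
\]
Thus $|T-T^{(j)}|\le5\|k\|_*$. The path sorted by $V$ gives the claim for $n\tilde\zeta_n(k)$. The average of $T$ over all $n!$ paths equals $n\tilde\chi_n(k)$, which gives the claim for that statistic.

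For the last assertion, write the integrand in \eqref{eq:a} as
\[
(\partial_1+\partial_2)k\cdot\I(t\le u)+\partial_2k\cdot\I(u<t\le v).
\]
Let $s=\lambda([0,t))$. By Lemma \ref{lem:rank}(a), every $u\in\supp\lambda$ with $u<t$ satisfies $u\le s$. By the same lemma,
\[
M(u<t\le v,\ v-u\le r)\le\lambda(\{v:t\le v\le s+r\})\le r.
\]
As $\omega_k$ is nonincreasing, it follows that $\int\omega_k(v-u)\I(u<t\le v)\d M\le\int_0^1\omega_k$.
\end{proof}

Draw $W_i$ uniformly from $[F_Y(Y_i-),F_Y(Y_i)]$. The $W_i$ are i.i.d.\ uniform. Let $H_n$ be their empirical c.d.f., and put $\G_n(u)=\sqrt n\{H_n(u)-u\}$. For $u\in\supp\lambda$, the event $\{U_i\le u\}$ is contained in $\{W_i\le u\}$, and both have probability $u$. Therefore, a.s.,
\begin{equation}\label{eq:W}
R_i/n=H_n(U_i),\qquad \G_n(u)=\sqrt n\,(\lambda_n-\lambda)([0,u])\quad\text{for $\lambda$-a.e.\ }u.
\end{equation}
By Donsker's theorem, $\G_n$ converges weakly in the uniform norm to a Brownian bridge. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\sup_n\E\|\G_n\|_\infty^2<\infty$.

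\begin{lemma}[Linearization]\label{lem:lin}
Let $k\in C^1([0,1]^2)$ be symmetric and vanish near the diagonal. Put $\Delta_nk(u,v)=k(H_n(u),H_n(v))-k(u,v)$. For $(M_n,M)=(\Pi_n,\Pi)$ or $(\lambda_n\otimes\lambda_n,\lambda\otimes\lambda)$,
\[
\int\Delta_nk\d M_n=\int a_M^k\d(\lambda_n-\lambda)+o_{\P}(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
By Taylor's formula, uniformly in $(u,v)$,
\[
\sqrt n\,\Delta_nk=\partial_1k\cdot\G_n(u)+\partial_2k\cdot\G_n(v)+o_{\P}(1).
\]
For each $\epsilon>0$ there are finitely many continuous functions such that, for large $n$, $\G_n$ is uniformly within $\epsilon$ of one of them with probability at least $1-\epsilon$. Since $M_n\to M$ weakly a.s., we may replace $M_n$ by $M$ in the integral of the linear term, with error $o_{\P}(1)$. Now use \eqref{eq:W}, Fubini's theorem, and the symmetry of $k$ and $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
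Part (i) follows from Lemma \ref{lem:lln}(b), the Glivenko--Cantelli theorem and the uniform continuity of $h$.

For the other parts, let $\zeta_n(k),\chi_n(k)$ be the numerator and denominator statistics of the coefficient considered. Put
\[
T_n(k)=n\{\zeta_n(k)-\theta\chi_n(k)\},
\]
where $\theta=\zeta/\chi$ is always computed from $h$. Define $b^k$ with this same $\theta$. We will establish, for suitable $k$,
\begin{equation}\label{eq:T}
n^{-1/2}\{T_n(k)-\E T_n(k)\}\conD N(0,\tau^2(k,b^k)).
\end{equation}

\emph{Step 1: fixed $F$, or ranks with smooth $k$.} The Hoeffding decomposition gives
\[
\int k\d(\lambda_n\otimes\lambda_n)=k(\lambda,\lambda)+2\int k_\lambda\d(\lambda_n-\lambda)+O_{\P}(n^{-1}).
\]
In the fixed-$F$ case take $k=h$. In the rank-based case take $k$ as in Lemma \ref{lem:lin}, and apply that lemma. In both cases
\[
T_n(k)=S_n(k,b^k)+c_n+o_{\P}(\sqrt n)
\]
for constants $c_n$. By Lemma \ref{lem:path}, the limit in \eqref{eq:T} holds with some deterministic centering.

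Stability gives $\var T_n(k)=O(n)$. (For fixed $F$, stability of $n\chi_n$ follows by averaging over paths, as in Lemma \ref{lem:bd}.) The normalized sequence is tight and has bounded variance, so it is bounded in $L^2$ and its mean tends to zero. This proves \eqref{eq:T} for these $k$.

\emph{Step 2: ranks under (C8).} Take a smooth $\vartheta:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Let $h^\delta(u,v)=h(u,v)\vartheta(|u-v|/\delta)$, to which Step 1 applies. The operator $\partial_1+\partial_2$ annihilates functions of $u-v$, and $|h|\le\int_0^\delta\omega_h$ when $|u-v|\le\delta$. Hence
\[
\|h-h^\delta\|_*\le\eta(\delta)+(1+\|\vartheta'\|_\infty)\int_0^\delta\omega_h\to0\qquad\text{as }\delta\to0.
\]
By Lemma \ref{lem:bd}, for every $n$,
\[
n^{-1}\var\{T_n(h)-T_n(h^\delta)\}\le25(1+\theta)^2\|h-h^\delta\|_*^2.
\]
The same lemma shows that $b^{h^\delta}\to b^h$ uniformly, so $\tau^2(h^\delta,b^{h^\delta})\to\tau^2(h,b^h)$. Letting $n\to\infty$ and then $\delta\to0$ proves \eqref{eq:T} for $k=h$.

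\emph{Step 3: the ratio.} Take $k=h$, and put $\theta_n=\E\zeta_n/\E\chi_n$. By bounded convergence, $\E\chi_n\to\chi$ and $\theta_n\to\theta$. The variable
\[
N_n:=\zeta_n-\theta_n\chi_n=n^{-1}(T_n-\E T_n)+(\theta-\theta_n)(\chi_n-\E\chi_n)
\]
is centered. Stability gives $\var N_n=O(n^{-1})$ and $\var\chi_n=O(n^{-1})$. On the event $\{\chi_n\ge\chi/2\}$,
\[
1-\theta_n-\xi_n=\frac{N_n}{\chi_n}=\frac{N_n}{\E\chi_n}+O\big(|N_n|\,|\chi_n-\E\chi_n|\big).
\]
The complementary event has exponentially small probability. Also $|\xi_n|\le n$ always, because $0\le\zeta_n\le n\chi_n$. It follows that
\begin{equation}\label{eq:mean}
\E\xi_n=1-\theta_n+O(n^{-1}),
\end{equation}
and \eqref{eq:T} yields (ii) and (iii).

\emph{Step 4: independence.} Here $\theta=1$ and $b^k=-2k_\lambda$. Let $k$ be symmetric, continuous and zero on the diagonal. Given the $Y_i$, the path is uniformly distributed, so $T_n(k)$ has conditional mean zero. The Efron--Stein inequality in the variables $V_i$, with the ranks held fixed, gives
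\[
\E T_n(k)^2\le9n\|k\|_\infty^2.
\]
Every $h$ satisfying (C1) is a uniform limit of functions as in Lemma \ref{lem:lin}, and $\tau^2(k,-2k_\lambda)$ is continuous in the uniform norm. Thus Step 1 extends to $h$. Part (iv) follows from $\tilde\xi_n^{(h)}=-T_n(h)/(n\tilde\chi_n)$, valid when $\tilde\chi_n>0$.

\emph{Step 5: positivity.} Suppose $\sigma^2=0$. By \eqref{eq:tau} and continuity, for $\mu_X$-a.e.\ $x$,
\[
h(u,v)=h_{\rho_x}(u)+h_{\rho_x}(v)-h(\rho_x,\rho_x)\qquad\text{for all }u,v\in\supp\rho_x.
\]
Setting $u=v$ shows that $h_{\rho_x}=h(\rho_x,\rho_x)/2$ on the support. Then $h$ vanishes on $(\supp\rho_x)^2$, and $\rho_x$ is a point mass by (C1). So $Y$ is a function of $X$.

Conversely, if $Y$ is a function of $X$, then $U=U'$ a.s., $\theta=0$ and $b^h=0$. Both terms of \eqref{eq:tau} vanish.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Since $2h(\rho,\rho')=h(\rho,\rho)+h(\rho',\rho')+Q_h(\rho'-\rho)$, we have
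\[
\E\int h\d\Pi_n=\zeta+\frac{\beta_n}{2n}+O(n^{-1}),\qquad
\E\int h\d(\lambda_n\otimes\lambda_n)=\chi+O(n^{-1}).
\]
With \eqref{eq:mean}, this proves the expansion for fixed $F$.

For ranks it remains to show that $\sqrt n\,\E\int\Delta_nh\d M_n\to0$ for both choices of $M_n$ in Lemma \ref{lem:lin}. For $h^\delta$ in place of $h$, this follows from that lemma and uniform integrability, because $\sqrt n|\Delta_nh^\delta|$ is at most a constant times $\|\G_n\|_\infty$.

Let $g=h-h^\delta$. It vanishes for $|u-v|\ge\delta$. Off the diagonal, $|(\partial_1+\partial_2)g|\le\eta(\delta)$, and (C6) gives $|\partial_2g|\le C$ with $C$ independent of $\delta$. Integrate along the segment from $(u,v)$ to $(H_n(u),H_n(v))$. This segment either lies in the diagonal or meets it at most at its end. We obtain
\[
\sqrt n\,|\Delta_ng|\le\eta(\delta)\|\G_n\|_\infty+C\sup\big\{|\G_n(s)-\G_n(t)|:|s-t|\le\delta+2\|\G_n\|_\infty/\sqrt n\big\}.
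\]
By Donsker's theorem and uniform integrability, the expectation of the right side tends to zero as $n\to\infty$ and then $\delta\to0$. This proves the expansion.

Finally, assume (C6). If $\rho$ and $\rho'$ are stochastically ordered, a monotone coupling gives
\[
|Q_h(\rho'-\rho)|\le2\operatorname{Lip}(h)\Big|\int t\d(\rho'-\rho)\Big|.
\]
These bounds telescope on each interval of monotonicity. Only boundedly many edges join different intervals, so $\beta_n=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kink}]
Put $p_2=r$. Choose $p_3\in(0,1-r)$ such that $\psi$ is differentiable at $p_3$ and at $p_2+p_3$, and put $p_1=1-p_2-p_3$. Let $\P(Y=j)=p_j$ for $j=1,2,3$, and let $X=\I(Y=3)$.

Write $\hat p_j$ for the sample frequencies. Let $n\hat q$ be the number of edges joining the values $1$ and $2$. Then $\E\hat q=q+O(n^{-1})$, where $q=2p_1p_2/(p_1+p_2)$. By Lemma \ref{lem:path} and the Cram\'er--Wold device, $\sqrt n(\hat q-q,\hat p-p)$ has a centered normal limit.

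At most one edge joins the value $3$ to another value. Hence, with $s=\psi(\hat p_2)$,
\[
\tilde\xi_n^{(h)}=1-\frac{\hat q\,s}{2\hat p_1\hat p_2\,s+2\hat p_2\hat p_3\,\psi(\hat p_3)+2\hat p_1\hat p_3\,\psi(\hat p_2+\hat p_3)}+O_{\P}(n^{-1}).
\]
The fraction is differentiable as a function of $(\hat q,\hat p,s)$ at $(q,p,\psi(r))$, and its derivative in $s$ is strictly positive.

Let $N\sim N(0,r(1-r))$ be the limit of $\sqrt n(\hat p_2-r)$. Expand $\psi(\hat p_2)$ using the one-sided derivatives, and regress the other Gaussian coordinates on $N$. This gives
\[
\sqrt n(\tilde\xi_n^{(h)}-\tilde\xi^{(h)})\conD N_0+\alpha_+N\,\I(N>0)+\alpha_-N\,\I(N<0),
\]
where $\alpha_+\ne\alpha_-$, and $N_0$ is normal or constant and independent of $N$.

The part involving $N$ is neither normal nor constant. Indeed, if $\alpha_+\alpha_-\le0$, it is nonconstant and takes only one sign. If $\alpha_+\alpha_->0$, its density jumps at zero. By Cram\'er's (1936) theorem, a sum of two independent variables is normal only if each is normal or constant. So the limit is neither normal nor degenerate.
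\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:concave}]
If $\psi$ is differentiable on $(0,1)$, concavity makes $\psi'$ continuous and nonincreasing. It is also nonnegative and integrable, with a finite limit at $1$. Hence (C8) holds with $\omega_h=\psi'$ and $\eta=0$, and Theorem \ref{thm:clt}(iii) applies. Otherwise $\psi$ has finite, unequal one-sided derivatives at some point of $(0,1)$, and Theorem \ref{thm:kink} applies.
\end{proof}

\section*{References}
\begin{description}[leftmargin=1.5em,labelsep=0pt,itemsep=1pt]
\item Axler, S., Bourdon, P., and Ramey, W. (2001). \emph{Harmonic Function Theory}, 2nd edition. Springer.
\item Berk, K. N. (1973). A central limit theorem for $m$-dependent random variables with unbounded $m$. \emph{Annals of Probability}, 1:352--354.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
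\item Chatterjee, S. (2021). A new coefficient of correlation. \emph{Journal of the American Statistical Association}, 116:2009--2022.
\item Chhaibi, R., Gamboa, F., and Pellegrini, C. (2026). A martingale approach to fluctuations of rank estimators in sensitivity analysis. arXiv:2603.22611.
\item Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Mathematische Zeitschrift}, 41:405--414.
\item Deb, N., Ghosal, P., and Sen, B. (2020). Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.
\item Deb, N., Ghosal, P., and Sen, B. (2024). Distribution-free measures of association based on optimal transport. arXiv:2411.13080.
\item Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.
\item Dette, H., Siburg, K. F., and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. \emph{Scandinavian Journal of Statistics}, 40:21--41.
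\item Gamboa, F., Gremaud, P., Klein, T., and Lagnoux, A. (2022). Global sensitivity analysis: A novel generation of mighty estimators based on rank statistics. \emph{Bernoulli}, 28:2345--2374.
\item Gao, M. and Li, Q. (2024). A family of Chatterjee's correlation coefficients and their properties. arXiv:2403.17670.
\item Han, F. (2024). An introduction to permutation processes. arXiv:2407.09664.
\item Kroll, M. (2024). Extension of process convergence with application to Chatterjee's rank correlation. arXiv:2408.11547, version of July 2026.
\item Levin, B. Ya. (1964). \emph{Distribution of Zeros of Entire Functions}. American Mathematical Society.
\item Levinson, N. (1940). \emph{Gap and Density Theorems}. American Mathematical Society.
\item Lin, Z. and Han, F. (2022). Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.
\item P\'olya, G. and Szeg\H{o}, G. (1931). \"Uber den transfiniten Durchmesser (Kapazit\"atskonstante) von ebenen und r\"aumlichen Punktmengen. \emph{Journal f\"ur die reine und angewandte Mathematik}, 165:4--49.
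\item Sejdinovic, D., Sriperumbudur, B., Gretton, A., and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Annals of Statistics}, 41:2263--2291.
\end{description}

\end{document}
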